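\documentclass[preprint,authoryear,10pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{eg}{Example}

\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{A sharp thinning threshold for the Poincar\'e constant under negative association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Poincar\'e constant, taken over increasing functions, of a vector of $N$ negatively
associated indicators, each retained independently with probability $\alpha$. Its supremum over all such
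vectors, in all dimensions, is $1$ for $0<\alpha\leq 1/2$ and infinite for $\alpha>1/2$.
The same threshold governs concentration of measure. For $\alpha\leq1/2$ every Hamming--Lipschitz function of
the thinned vector, monotone or not, has Gaussian tails on the scale $\sqrt N$. For each $\alpha>1/2$ we
construct examples with fluctuations of size at least $N^{1/2+\delta}$, for some $\delta>0$.
Thus the concentration inequality conjectured by Mossel, Pemantle and Peres holds after thinning
exactly when $\alpha\leq1/2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In what follows $X=(X_1,\ldots,X_N)$ is a random vector with values in $\{0,1\}^N$.
For $0<\alpha\leq1$ its $\alpha$--thinning is
$$
Y=T_\alpha X=(B_1X_1,\ldots,B_NX_N)\,,
$$
where the $B_i$ are Bernoulli variables of mean $\alpha$, independent of each other and of $X$.
We write $W=Y_1+\cdots+Y_N$ and $\lambda=\ep W$. For $g:\{0,1\}^N\to\re$, let $\Delta_ig(y)$ be the value of $g$
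when $y_i$ is set to $1$, minus its value when $y_i$ is set to $0$. We call $g$ increasing if
$\Delta_ig\geq0$ for all $i$, and Lipschitz if $|\Delta_ig|\leq1$ for all $i$.
By the Poincar\'e constant of $Y$ we mean the smallest $R_Y\in[0,\infty]$ such that
\begin{equation}\label{eq:poin}
\var\, g(Y)\leq R_Y\sum_{i=1}^N\ep\left[Y_i\,\Delta_ig(Y)^2\right]\quad\mbox{for all increasing $g$.}
\end{equation}

Functions of the sum $W$ can be handled by size--biasing. If $g(Y)=h(W)$, the sum in (\ref{eq:poin})
is $\lambda\ep[\Delta h(W^\star-1)^2]$, where $\Delta$ is the forward difference and $W^\star$ has the
size--biased law of $W$. Lemma 5.2 of \citet{dj} gives
$$
\var\, h(W)\leq\lambda\sum_{j\geq0}\Delta h(j)^2\left\{\pr(W^\star>j)-\pr(W>j)\right\}\,.
$$
Weak forms of negative dependence ensure that $W^\star$ is stochastically smaller than $W+1$.
Daly and Johnson use this to bound the term in braces by $\pr(W=j)$. It is equally bounded by
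$\pr(W^\star=j+1)$, so that (\ref{eq:poin}) holds with constant $1$ for such $g$, whatever the value of $\alpha$.
In this one--dimensional problem nothing is lost by considering only increasing $h$, since $\Delta h$ may be
replaced by $|\Delta h|$.

We ask how much of this survives for functions of the whole vector, when $X$ is assumed only to be
negatively associated (NA; see Definition \ref{def:na}). The answer changes abruptly at $\alpha=1/2$.

\begin{theorem}\label{thm:poin}
With the supremum taken over all $N$ and all NA vectors $X$ in $\{0,1\}^N$,
$$
\sup R_{T_\alpha X}=\left\{\begin{array}{ll}1&\mbox{if }0<\alpha\leq1/2\,,\\ \infty&\mbox{if }1/2<\alpha\leq1\,.\end{array}\right.
$$
\end{theorem}

The upper bound comes from a comparison principle, Theorem \ref{thm:transfer}, proved in Section
\ref{sec:proofs}. For $\alpha\leq1/2$ it controls the fluctuations of an increasing function of $Y$ by those due
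to the independent variables $B_i$ alone. Section \ref{sec:negdep} gives some consequences,
including a dimension--free inequality for increasing convex functions.

Sums of NA variables have long been known to concentrate as well as independent sums do
\citep{dr,shao}. Following a question of Mossel, \citet[Conjecture 1.2]{pp} conjectured that every Lipschitz
function of $N$ NA indicators has Gaussian tails on the scale $\sqrt N$, with universal constants.
They proved this for strongly Rayleigh measures, and \citet{gv} proved it under negative regression.
These results, and others discussed in Section \ref{sec:egs}, assume negative dependence of conditional laws,
which NA does not supply. Our second theorem finds exactly how much thinning is needed
to do without such an assumption.

\begin{theorem}\label{thm:conc}
{\rm (a)} Let $X$ be an NA vector in $\{0,1\}^N$, let $0<\alpha\leq1/2$ and let $Y=T_\alpha X$. For every
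Lipschitz $f$ and $t>0$,
$$
\pr\left(|f(Y)-\ep f(Y)|\geq t\right)\leq2\exp\left(-\frac{t^2}{\min\{18N,\;288\lambda+12t\}}\right)\,.
$$
{\rm (b)} Let $1/2<\alpha\leq1$. There is $\delta>0$ such that, for all large $N$, some NA vector $X$ in
$\{0,1\}^N$ and some Lipschitz $f$ satisfy
$$
\pr\left(f(T_\alpha X)=0\right)\geq\frac14\qquad\mbox{and}\qquad\pr\left(f(T_\alpha X)\geq N^{1/2+\delta}\right)\geq\frac14\,.
$$
\end{theorem}

Part (b) is proved in Section \ref{sec:fail} and part (a) in Section \ref{sec:proofs}.
The endpoint $\alpha=1$ of part (b) shows that the conjecture fails as stated. The theorem says that this
failure can persist when $49\%$ of the points are deleted at random, and never persists when half of them are.
We do not determine the best exponent $\delta$, and (\ref{eq:poin}) is claimed only for increasing functions.

\section{Negative dependence and thinning}\label{sec:negdep}

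Here we recall the dependence assumptions, and draw some consequences of Theorems \ref{thm:poin} and
\ref{thm:transfer}.

\subsection{Negative association}

\begin{definition}\label{def:na}
A random vector $X$ is negatively associated if
$$
\cov(f(X),f'(X))\leq0
$$
whenever $f$ and $f'$ are bounded increasing functions of disjoint sets of coordinates.
\end{definition}

We use three facts from \citet{jp}. Independent NA vectors together form an NA vector. Increasing functions of
disjoint sets of NA variables are NA. Finally, $\ep\prod_i\phi_i(X_i)\leq\prod_i\ep\phi_i(X_i)$ when $X$ is NA and the
$\phi_i$ are non--negative and increasing.

The inequality $\var\,W\leq\ep W$ extends to the solutions of many optimization problems.

\begin{corollary}\label{cor:conf}
Let $\mathcal H$ be a non--empty family of subsets of $\{1,\ldots,N\}$, closed under taking subsets, and let $g(y)$
be the largest size of a member of $\mathcal H$ contained in $\{i:y_i=1\}$. If $X$ is NA and $\alpha\leq1/2$, then
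$\var\,g(Y)\leq\ep g(Y)$.
\end{corollary}
\begin{proof}
We have $\Delta_ig\in\{0,1\}$, and any $i$ with $y_i\Delta_ig(y)=1$ lies in every optimal set.
So $\sum_iy_i\Delta_ig(y)^2\leq g(y)$, and Theorem \ref{thm:poin} applies.
\end{proof}

\subsection{Convex functions}

Suppose that $\phi$ is convex on $[0,1]^N$ with Euclidean Lipschitz constant at most $1$, and that $B$ has independent
coordinates in $[0,1]$. The inequality of \citet{tal} gives
$\ep\exp\{(\phi(B)-\ep\phi(B))^2/C\}\leq2$ for a universal constant $C$. We apply this conditionally on $X$, and then use
(\ref{eq:transfer}) below with $\varphi(x)=\exp(x^2/(9C))$. Markov's inequality gives the following.

\begin{corollary}\label{cor:convex}
Let $X$ be NA and $\alpha\leq1/2$. If $g:[0,1]^N\to\re$ is increasing and convex, with Euclidean Lipschitz constant at most
$1$, then for $t>0$
$$
\pr(|g(Y)-\ep g(Y)|\geq t)\leq2e^{-t^2/(9C)}\,.
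$$
\end{corollary}

\subsection{Weaker assumptions}

\begin{definition}
Indicators $X_1,\ldots,X_N$ are negatively related if $\cov(X_i,f(X))\leq0$ for each $i$ and each increasing $f$ not
depending on the $i$th coordinate.
\end{definition}

This is enough for the bound of \citet{dj}. For functions of the whole vector, no fixed amount of thinning makes it
enough.

\begin{proposition}\label{prop:nr}
For each even $N$ there are negatively related indicators $X_1,\ldots,X_N$ and an increasing Lipschitz $g$ with
$\var\,g(T_\alpha X)\geq\alpha^4N^2/256$ for all $\alpha$.
\end{proposition}
\begin{proof}
Toss a fair coin. On heads, let $X$ be uniform on $\{0,1\}^N$. On tails, let the pairs $(X_{2k-1},X_{2k})$ be
independent and uniform on $\{(0,1),(1,0)\}$. Both conditional laws are NA, and they have the same one--dimensional
marginals, so their mixture is negatively related. The function $g(y)=\sum_ky_{2k-1}y_{2k}$ of $T_\alpha X$ has
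conditional mean $\alpha^2N/8$ on heads and $0$ on tails.
\end{proof}

\section{Examples and comparison with earlier bounds}\label{sec:egs}

We start with an elementary lower bound, which shows that the constant $1$ in Theorem \ref{thm:poin} cannot be reduced.

\begin{lemma}\label{lem:lower}
If $\ep Y_i>0$ then $R_Y\geq1-\ep Y_i$.
\end{lemma}
\begin{proof}
Take $g(y)=y_i$ in (\ref{eq:poin}).
\end{proof}

\subsection{Comparison with earlier bounds}

Under stronger hypotheses no thinning is required. Besides the work of \citet{pp} and \citet{gv}, there are
functional inequalities under the stochastic covering property \citep{hs}, with refined concentration bounds
\citep{ap}, and Poincar\'e and modified logarithmic Sobolev inequalities for multivariate ultra log--concave laws
\citep{cw}. \citet{es} obtain concentration when pairwise correlations remain non--positive under every external
field. Each of these hypotheses concerns a family of conditioned or tilted laws. Ours concerns the law of $X$ alone.

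Building on \citet{li}, \citet{fw} show that if $\ep\prod_{i\in S}X_i\leq q^{|S|}$ for all $S$, then a thinning of $X$ is
stochastically dominated by a product measure of density $O(q)$. This bounds the upper tail of an increasing function
by its tail under the product measure. It cannot give concentration about the function's own mean,
because the vector in Proposition \ref{prop:nr} satisfies the hypothesis with $q=1/2$.

\subsection{Examples}

\begin{eg}
Regard the edges of a graph as urns, and throw balls into them independently, each ball having its own distribution.
Call an edge open if it receives at least $c$ balls. The occupancy numbers are NA \citep{dr}, and hence so are the
indicators of the open edges. Now let each open edge fail independently with probability $1-\alpha\geq1/2$. By Corollary
\ref{cor:conf}, the size of a largest matching of surviving edges has variance at most its mean.
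\end{eg}

\begin{eg}
Let $Y$ be a determinantal process on $\{1,\ldots,N\}$ whose Hermitian kernel $K$ has spectrum in $[0,1/2]$. Then
$Y$ has the law of $T_{1/2}X$, where $X$ has kernel $2K$ and is NA \citep{lyons}. So Corollary \ref{cor:convex} applies
to $Y$ with no further thinning. For instance, it gives dimension--free concentration of
$\sup_{a\in\mathcal A}\sum_ia_iY_i$ about its mean, for any set $\mathcal A$ of non--negative unit vectors.
\end{eg}

\section{Failure of concentration above the threshold}\label{sec:fail}

In this section we prove Theorem \ref{thm:conc}(b). The idea resembles threshold secret sharing \citep{shamir}.
There are two families of indicators, $V_j$ and $U_i$. A hidden variable $\tau$ biases each $U_i$ in the direction
$\cos S_i$, where $S_i$ is a sum of many $V_j$, scaled to have a large variance $m$. The total strength of the bias is a
parameter $\theta$. An observer who misses a fraction $x$ of the $V_j$ sees this strength reduced to about
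$\theta e^{-mx/2}$. Two observers of disjoint sets of coordinates miss fractions adding to at least $1$, so $\tau$
creates a covariance of order $\theta^2e^{-m/2}$ between them. When this is small, it can be offset by a weak negative
correlation. The squared strength visible in the $\alpha$--thinning is about $\theta^2e^{-m(1-\alpha)}$, which can at the same
time be large if $\alpha>1/2$.

\subsection{The construction}

Fix $\alpha\in(1/2,1]$, and choose $\eps\in(0,1/10)$ so small that
\begin{equation}\label{eq:eps}
\frac{1-\alpha}{1-\eps}\leq\frac12-4\eps\,.
\end{equation}
Let $p$ be a large prime. Asymptotic notation refers to $p\to\infty$, and is uniform in everything except $\alpha$ and
$\eps$. Put
\begin{gather*}
n=p^4\,,\qquad m=\tfrac12\log p\,,\qquad\sigma^2=\eps(1-\eps)\,,\\
\omega=\sqrt{m/(p\sigma^2)}\,,\qquad\theta=e^{(1-6\eps)m/4}\,,\qquad\eta=\theta/\sqrt n\,.
\end{gather*}
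Since $1\leq\theta\leq p^{1/8}$ and $e^{-m/2}=p^{-1/4}$,
\begin{equation}\label{eq:small}
\theta^2\omega=o(1)\qquad\mbox{and}\qquad\eta\omega p^2=\theta\omega=o(e^{-m/2})\,.
\end{equation}

Let $I$ and $J$ be disjoint copies of $\mathbb F_p^4$. Join $i\in I$ to $j\in J$, and write $i\sim j$, if
$j-i=(x,x^2,x^3,x^4)$ for some $x\in\mathbb F_p$. This bipartite graph is $p$--regular. Two distinct elements of $I$
have at most one common neighbour, since $x-x'\neq0$ and $x^2-x'^2$ determine $x$ and $x'$.

Apart from the value $p$, which belongs to the constant vector, the singular values of the $I\times J$ adjacency matrix
are the numbers $|\sum_x\exp(2\pi\mathrm{i}P(x)/p)|$, where $P$ is a polynomial over $\mathbb F_p$ of degree between $1$ and $4$.
The bound of \citet{weil} states that such a sum is at most $(\deg P-1)\sqrt p$ when $1\leq\deg P<p$.
Writing $d_A(i)$ for the number of neighbours of $i$ in $A\subseteq J$, we obtain
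\begin{equation}\label{eq:exp}
\sum_{i\in I}\left(d_A(i)-\frac{p|A|}n\right)^2=\sum_{i\in I}d_A(i)^2-\frac{p^2|A|^2}n\leq9p|A|\,.
\end{equation}
The same holds with $I$ and $J$ interchanged.

Let $V_j$ ($j\in J$) be Bernoulli with mean $\eps$, and let $G_i$ ($i\in I$) and $\tau$ be standard normal, all independent.
Write $Z=(V,G,\tau)$, and let $\bar V$ and $\bar G$ be the averages of the $V_j$ and of the $G_i$. For $i\in I$ define
\begin{gather*}
S_i=\omega\sum_{j\sim i}(V_j-\eps)\,,\qquad
L_i=-\eps(\bar V-\eps)-\eta S_i+\eta\tanh(\tau)\cos S_i\,,\\
H_i=G_i-\bar G+L_i\,.
\end{gather*}
Note that $\var\,S_i=m$. Given $Z$, let the $U_i$ ($i\in I$) be independent Bernoulli variables with means
$\ell(H_i)$, where $\ell(h)=e^h/(1+e^h)$. Our example is $X=(V,U)\in\{0,1\}^{2n}$.

The function $s\mapsto-s+\tanh(\tau)\cos s$ has derivative in $[-2,0]$. So if $H^{j,0}$ and $H^{j,1}$ are the values
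of $H=(H_i)$ when $V_j$ is set to $0$ and to $1$, then
\begin{equation}\label{eq:dij}
\frac\eps n\leq H_i^{j,0}-H_i^{j,1}\leq\kappa_{ij}:=\frac\eps n+2\eta\omega\mathbf 1(i\sim j)\,.
\end{equation}

An observer may see far more than the average share of the neighbours of a few $i$. The next lemma will deal with
these.

\begin{lemma}\label{lem:assign}
Let $M=18/\eps^3$. For every $A\subseteq J$ we can choose a set $K_i$ of neighbours of each $i\in I$ so that
$|K_i|\geq(1-|A|/n-\eps)p$, and each $j\in A$ lies in at most $M$ of the $K_i$.
\end{lemma}
\begin{proof}
If $d_A(i)\leq(|A|/n+\eps)p$, let $K_i$ consist of the neighbours of $i$ outside $A$. By (\ref{eq:exp}), at most
$9n/(\eps^2p)$ indices remain, and we treat them one at a time. Let $C\neq\emptyset$ be the set not yet treated.
By (\ref{eq:exp}) again,
$$
\sum_{i\in C}\sum_{j\sim i}d_C(j)=\sum_{j\in J}d_C(j)^2\leq\frac{p^2|C|^2}n+9p|C|\leq\frac{18p|C|}{\eps^2}\,.
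$$
Hence some $i\in C$ has at most $\eps p$ neighbours $j$ with $d_C(j)>M$. Let $K_i$ consist of its other neighbours,
and remove $i$ from $C$. When an index $j$ is first used in this procedure it has at most $M$ neighbours in $C$, and only
these can ever use it.
\end{proof}

\subsection{Negative association of the example}

\begin{proposition}\label{prop:na}
For all large $p$, the vector $X=(V,U)$ is NA.
\end{proposition}

Let $f$ and $f'$ be increasing functions of disjoint sets of coordinates. In this subsection a prime marks an object
built from $f'$ or from a second copy of $Z$. For $u\in\{0,1\}^I$, $v\in\{0,1\}^J$ and $h\in\re^I$, put
$$
w(u,h)=\prod_{k\in I}\frac{e^{u_kh_k}}{1+e^{h_k}}\,,\qquad w_i(u,h)=u_i(1-\ell(h_i))w(u,h)\,,
$$
and $\Phi(v,h)=\sum_uf(v,u)w(u,h)$. For $i\in I$ and $j\in J$ define the non--negative functions
$$
a_i(v,h)=\frac{\partial\Phi}{\partial h_i}=\sum_u\Delta_if(v,u)w_i(u,h)\,,\qquad
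c_j(v,h)=\sum_u\Delta_jf(v,u)w(u,h)\,,
$$
and let $a=\sum_ia_i$ and $c=\sum_jc_j$. For each $i$ one of $a_i,a_i'$ vanishes identically, and for each $j$ one of
$c_j,c_j'$ does.

Both $\log w(u,h)$ and, when $u_i=1$, $\log w_i(u,h)$ are sums of functions of the single variables $h_k$, whose first
and second derivatives are bounded by $1$ in absolute value. In particular,
\begin{equation}\label{eq:harnack}
a_i(v,\tilde h)\leq e^{\|h-\tilde h\|_1}a_i(v,h)\qquad\mbox{and}\qquad c_j(v,\tilde h)\leq e^{\|h-\tilde h\|_1}c_j(v,h)\,.
\end{equation}

We use covariance interpolation, as in \citet{pitt}, but with $\tau$ moving at a different speed from the other
variables. For $0\leq\rho\leq1$, let $Z$ and $Z'$ be two copies of $(V,G,\tau)$ in which the pairs of corresponding coordinates
are independent. The pairs $(V_j,V_j')$ and $(G_i,G_i')$ have correlation $\rho$, the pair $(\tau,\tau')$ has correlation
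$\min\{1,\rho/\eps^2\}$, and the normal pairs are jointly normal. Let
$$
F=\Phi(V,H)\,,\qquad F'=\Phi'(V',H')\,,\qquad\Psi(\rho)=\ep[FF']\,.
$$
From now on $a_i$ and $c_j$, when written without arguments, are evaluated at $(V,H)$, and $a_i'$ and $c_j'$ at $(V',H')$.
Since the $U_i$ are independent given $Z$,
$$
\cov(f(X),f'(X))=\Psi(1)-\Psi(0)\,.
$$

Let $D_j$ denote the difference operator in the variable $V_j$, which acts on $F$ both directly and through $H$.
For a single Bernoulli pair, $\ep[\phi(V_j)\psi(V_j')]=\ep\phi\,\ep\psi+\rho\sigma^2D_j\phi\,D_j\psi$.
In the normal variables $F$ and $F'$ are smooth with bounded derivatives, so we may use Gaussian integration by parts.
Thus $\Psi$ is continuous, and for $\rho\in(0,1)\setminus\{\eps^2\}$
\begin{equation}\label{eq:interp}
\frac{d\Psi}{d\rho}=\ep\,\Gamma+\frac{\mathbf 1(\rho<\eps^2)}{\eps^2}\,\ep\left[\frac{\partial F}{\partial\tau}\frac{\partial F'}{\partial\tau'}\right]\,,
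\end{equation}
where
$$
\Gamma=\sum_{i\in I}\frac{\partial F}{\partial G_i}\frac{\partial F'}{\partial G_i'}+\sigma^2\sum_{j\in J}D_jF\,D_jF'\,.
$$
The next two lemmas bound the two terms of (\ref{eq:interp}).

\begin{lemma}\label{lem:neg}
For large $p$,
$$
\Gamma\leq-\frac{\eps\sigma^2}{4n}\,(aa'+ac'+ca')\,.
$$
\end{lemma}
\begin{proof}
Since $\partial F/\partial G_i=a_i-a/n$ and $a_ia_i'=0$, the first sum in $\Gamma$ equals $-aa'/n$.

For the second sum, checking the cases $V_j=0$ and $V_j=1$ shows that $D_jF=\tilde c_j-e_j$, where
$$
\tilde c_j=c_j(V,H^{j,1-V_j})\qquad\mbox{and}\qquad e_j=\Phi(V,H^{j,0})-\Phi(V,H^{j,1})\,.
$$
The segment from $H^{j,1}$ to $H^{j,0}$ has $H$ as an endpoint. By (\ref{eq:small}) and (\ref{eq:dij}), its length in $\|\cdot\|_1$
is at most $\eps+2\eta\omega p\leq\log2$. So (\ref{eq:harnack}) and (\ref{eq:dij}) give
$$
\tilde c_j\geq\frac{c_j}2\qquad\mbox{and}\qquad\frac{\eps a}{2n}\leq e_j\leq2\sum_i\kappa_{ij}a_i\,,
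$$
and likewise for the primed quantities. If $i\neq k$, then $i$ and $k$ have at most one common neighbour, and so
$$
\sum_j\kappa_{ij}\kappa_{kj}\leq\frac{\eps^2+4\eps\eta\omega p+4\theta^2\omega^2}n\leq\frac1{2n}\,.
$$
Using $a_ia_i'=0$ and $4\sigma^2\leq1$, we get $\sigma^2\sum_je_je_j'\leq aa'/(2n)$. Since $\tilde c_j\tilde c_j'=0$,
$$
\sigma^2\sum_jD_jF\,D_jF'\leq\frac{aa'}{2n}-\frac{\eps\sigma^2}{4n}(ac'+ca')\,.
$$
Adding the two sums proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tau}
Uniformly in $f$, $f'$ and $\rho<\eps^2$,
$$
\left|\ep\left[\frac{\partial F}{\partial\tau}\frac{\partial F'}{\partial\tau'}\right]\right|\leq\frac{o(1)}n\,\ep[aa'+ac'+ca']\,.
$$
\end{lemma}
\begin{proof}
We realize $(V,V')$ as follows. Take independent Bernoulli variables $\zeta_j$ of mean $\eps$. Given these, let all the
$V_j$ and $V_j'$ be independent, with means $(1-\sqrt\rho)\eps+\sqrt\rho\,\zeta_j$. Write $\av{\cdot}$ for expectation given
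$\zeta,G,G',\tau,\tau'$. Under this conditioning primed and unprimed quantities are independent. By concavity of
$q(1-q)$, each $V_j$ has conditional variance at least $(1-\eps)\sigma^2$.

We first show that for large $p$, any $i\in I$ and any set $K$ of neighbours of $i$,
\begin{equation}\label{eq:cancel}
|\av{a_i\cos S_i}|\leq3\beta_K\av{a_i}+\omega\sum_{j\in K}\av{c_j}\,,\qquad
\beta_K:=\exp\left(-\frac{(1-3\eps)m|K|}{2p}\right)\,.
\end{equation}
Condition further on the $V_j$ with $j\notin K$, and let $\ep_K$ be expectation over the remaining $V_j$.
Put $\nu=\sum_{j\in K}V_j\leq p$, and let $h$ be the value of $H$ when $\nu=0$. Then
$$
H_k=h_k-\eps\nu/n+r_k\,,\qquad\mbox{where }\|r\|_1\leq2\eta\omega p|K|\leq2\theta\omega\,.
$$
Fix $u$ with $u_i=1$. The bounds on the derivatives of $\log w_i$ and Taylor's theorem give
$$
\left|\log w_i(u,H)-\log w_i(u,h)-y_u\nu\right|\leq2\theta\omega+p^2/n\,,
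$$
where $y_u=-(\eps/n)\sum_k\partial_{h_k}\log w_i(u,h)$ is non--random under $\ep_K$ and satisfies $|y_u|\leq\eps$.
Put $\tilde w_u=w_i(u,h)e^{y_u\nu}$. By (\ref{eq:small}),
\begin{equation}\label{eq:tilt}
\tilde w_u=\left(1+o(e^{-m/2})\right)w_i(u,H)\,.
\end{equation}

Let $\ep^u$ denote $\ep_K$ tilted by the weight $\tilde w_u$. Under $\ep^u$ the $V_j$, $j\in K$, are still independent.
Their variances $\sigma_j^2$ are at least $e^{-\eps}(1-\eps)\sigma^2\geq(1-\eps)^2\sigma^2$. For large $p$,
$$
|\ep^ue^{\mathrm i\omega V_j}|^2=1-2\sigma_j^2(1-\cos\omega)\leq\exp\left(-(1-\eps)^3\sigma^2\omega^2\right)\,,
$$
and therefore $|\ep^u\cos S_i|\leq\beta_K$. For functions $\phi,\psi$ of independent Bernoulli variables, integrating the
Bernoulli part of the interpolation formula gives
$$
|\cov(\phi,\psi)|\leq\frac14\sum_j\|D_j\phi\|_\infty\,\ep|D_j\psi|\,.
$$
We apply this under $\ep^u$, with $\phi=\cos S_i$ and $\psi=\Delta_if(V,u)\geq0$, to obtain
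\begin{equation}\label{eq:oneu}
\left|\ep_K[\tilde w_u\,\Delta_if\,\cos S_i]\right|\leq\beta_K\,\ep_K[\tilde w_u\,\Delta_if]
+\frac\omega4\sum_{j\in K}\ep_K\left[\tilde w_u\,|\Delta_j\Delta_if|\right]\,.
\end{equation}
Let $u^0$ be $u$ with its $i$th coordinate changed to $0$. Since $f$ is increasing,
$|\Delta_j\Delta_if(V,u)|\leq\Delta_jf(V,u)+\Delta_jf(V,u^0)$. Also $w_i(u,H)$ is at most each of $w(u,H)$ and $w(u^0,H)$.
Hence
$$
\sum_uw_i(u,H)\,|\Delta_j\Delta_if(V,u)|\leq c_j\,.
$$
Summing (\ref{eq:oneu}) over $u$ and using (\ref{eq:tilt}), we find that
$$
|\ep_K[a_i\cos S_i]|\leq\left(2\beta_K+o(e^{-m/2})\right)\ep_Ka_i+\frac\omega2\sum_{j\in K}\ep_Kc_j\,.
$$
As $\beta_K\geq e^{-m/2}$, averaging over the other $V_j$ proves (\ref{eq:cancel}).

Now let $A$ and $A'$ be the sets of $j\in J$ on which $f$ and $f'$ depend, and put
$x=\max\{0,1-|A|/n-\eps\}$, with $x'$ defined in the same way. Since $A$ and $A'$ are disjoint, $x+x'\geq1-2\eps$.
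Sum (\ref{eq:cancel}) over $i$, using the sets $K_i$ of Lemma \ref{lem:assign} and the fact that $c_j=0$ for $j\notin A$.
Together with the trivial bound, this gives
$$
P:=\Big|\sum_i\av{a_i\cos S_i}\Big|\leq\min\left\{\av a,\;3e^{-(1-3\eps)mx/2}\av a+M\omega\av c\right\}\,.
$$
The same holds for $P'$. Using the second bound on $P$, and then the appropriate bound on $P'$ in each term,
$$
PP'\leq9e^{-(1-5\eps)m/2}\av a\av{a'}+3M\omega\av a\av{c'}+M\omega\av c\av{a'}\,.
$$
Finally, $\partial F/\partial\tau=\eta\cosh(\tau)^{-2}\sum_ia_i\cos S_i$. By conditional independence,
$$
\left|\left\langle\frac{\partial F}{\partial\tau}\frac{\partial F'}{\partial\tau'}\right\rangle\right|\leq\frac{\theta^2}nPP'
\leq\frac{9e^{-\eps m/2}+3M\theta^2\omega}n\,\av{aa'+ac'+ca'}\,.
$$
The lemma follows from (\ref{eq:small}) on taking expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:na}]
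By (\ref{eq:interp}) and the last two lemmas, $\Psi$ is non--increasing once $p$ exceeds a bound that does not depend on
$f$ or $f'$. Hence $\cov(f(X),f'(X))\leq0$.
\end{proof}

\subsection{Recovering the hidden variable after thinning}

Write $Y=T_\alpha X=(\tilde V,\tilde U)$. For $y=(v,u)$ put $s_i(y)=\omega\sum_{j\sim i}(v_j-\alpha\eps)$, and define
$$
Q(y)=\sum_{i\in I}\left(u_i-\frac\alpha2\right)\cos s_i(y)\,,\qquad
Q_j(y)=\sum_{i\sim j}\left(u_i-\frac\alpha2\right)\sin s_i(y)\quad(j\in J)\,.
$$
Let $\mathcal G$ be the set of $y$ such that $|Q_j(y)|\leq\sqrt p\log p$ for all $j$.

\begin{lemma}\label{lem:Q}
We have $\pr(Y\in\mathcal G)\to1$. Moreover there are constants $q_0$ and $\Lambda$, depending on $p$, with
$p^{2+\eps/4}=O(\Lambda)$ and $0<\Lambda\leq p^3$, such that
$$
\ep\left|Q(Y)-q_0-\Lambda\tanh\tau\right|=o(\Lambda)\,.
$$
\end{lemma}
\begin{proof}
Write $\tilde S_i=s_i(Y)$ and $\psi(x)=\ep\,\ell(G_i-\bar G+x)-1/2$. Since $G_i-\bar G$ is centred normal with variance
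less than $1$, we have $\psi(0)=0$, and the slope $\psi_1$ of $\psi$ at $0$ lies between a positive universal constant and $1$.
Also $|\psi(x)|\leq|x|$ and $|\psi(x)-\psi_1x|\leq x^2$.

Let $\mathcal F$ be generated by $V$, $\tilde V$ and $\tau$. Then
$$
\tilde U_i-\alpha/2=\xi_i+\alpha\psi(L_i)\,,\qquad\mbox{where }\xi_i=\tilde U_i-\ep[\tilde U_i\mid\mathcal F]\,.
$$
For any $\mathcal F$--measurable $b\in\re^I$,
\begin{equation}\label{eq:subg}
\ep\Big[\exp\Big(\sum_ib_i\xi_i\Big)\Bigm|\mathcal F\Big]\leq\exp\left(\|b\|_2^2/2\right)\,.
\end{equation}
Indeed, given $G$ as well, the $\tilde U_i$ are independent with means $\alpha\ell(H_i)$, and Hoeffding's lemma contributes
a factor $\exp(\|b\|_2^2/8)$. The function $G\mapsto\alpha\sum_ib_i\ell(H_i)$ has Euclidean Lipschitz constant at most
$\|b\|_2/4$, so Gaussian concentration contributes a factor $\exp(\|b\|_2^2/32)$. See \citet{blm} for both inequalities.

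By (\ref{eq:subg}), the probability that $|\sum_{i\sim j}\xi_i\sin\tilde S_i|>\frac12\sqrt p\log p$ for some $j$ is at most
$2p^4\exp(-(\log p)^2/8)=o(1)$. For every $j$,
$$
\sum_{i\sim j}|\psi(L_i)|\leq p|\bar V-\eps|+\eta\omega p^2+\eta p\,,
$$
and the right--hand side tends to $0$ in probability. This proves the first assertion.

For the second, (\ref{eq:subg}) gives $\ep|\sum_i\xi_i\cos\tilde S_i|\leq\sqrt n$. We also have
$\sum_i\ep L_i^2=O(\theta^2m)=o(\sqrt n)$ and $n\ep|\bar V-\eps|\leq\sqrt n$. Hence, up to an error of mean absolute value
$O(\sqrt n)$, the variable $Q(Y)$ equals
$$
\alpha\psi_1\eta\Big(\tanh(\tau)\sum_i\cos S_i\cos\tilde S_i-\sum_iS_i\cos\tilde S_i\Big)\,.
$$
In each of these two sums, a given term is independent of all but at most $p^2$ of the terms. So each sum has variance
$O(np^2m)$. Since $\eta^2np^2m=o(n)$, we may replace the sums by their means. This gives
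$$
\ep\left|Q(Y)-q_0-\Lambda\tanh\tau\right|=O(\sqrt n)
$$
for a constant $q_0$, where $\Lambda=\alpha\psi_1\theta\gamma\sqrt n\leq p^3$ and $\gamma=\ep[\cos S_i\cos\tilde S_i]$.

It remains to bound $\gamma$ from below. Each of $S_i\pm\tilde S_i$ is $\omega$ times a sum of $p$ independent, centred,
bounded variables, and $p\omega^3\to0$. Expanding the logarithm of the characteristic function gives
$$
\ep\cos(S_i\pm\tilde S_i)=(1+o(1))\exp\left(-\tfrac12\var(S_i\pm\tilde S_i)\right)\,.
$$
The number $\gamma$ is the average of these two positive quantities. By (\ref{eq:eps}),
$$
\var(S_i-\tilde S_i)\leq p\omega^2\eps(1-\alpha)=\frac{m(1-\alpha)}{1-\eps}\leq\left(\frac12-4\eps\right)m\,.
$$
So for large $p$ we have $\theta\gamma\geq\frac13e^{\eps m/2}=\frac13p^{\eps/4}$. As $\sqrt n=p^2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}(b)]
Let $y=(v,u)\in\mathcal G$, and let $y'=(v',u')$ be any point at Hamming distance $k\leq p^3$ from $y$. Put
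$A=\{j:v_j\neq v_j'\}$. Then $|s_i(y')-s_i(y)|\leq\omega d_A(i)$, and $\sum_id_A(i)^2\leq10pk$ by (\ref{eq:exp}).
We first change $v$ to $v'$, expanding each cosine to second order, and then change $u$ to $u'$. For large $p$ this gives
\begin{equation}\label{eq:lip}
|Q(y')-Q(y)|\leq\omega\sum_{j\in A}|Q_j(y)|+\frac{\omega^2}2\sum_id_A(i)^2+k\leq k(\log p)^2\,,
\end{equation}
since $p\omega^2=O(\log p)$. Define
$$
\mathcal A_-=\{y:Q(y)\leq q_0-\Lambda/2\}\,,\qquad\mathcal A_+=\{y\in\mathcal G:Q(y)\geq q_0+\Lambda/2\}\,.
$$
By Lemma \ref{lem:Q}, both $\pr(Y\in\mathcal A_-)$ and $\pr(Y\in\mathcal A_+)$ tend to $\pr(\tanh\tau>1/2)>1/4$.
By (\ref{eq:lip}) and the bound $\Lambda\leq p^3$, the two sets are at Hamming distance at least $\Lambda/(\log p)^2$.
Let $f$ be the Hamming distance to $\mathcal A_-$, which is a Lipschitz function.

Given a large $N$, use Bertrand's postulate to choose $p$ with $2p^4\leq N\leq32p^4$, and append $N-2p^4$ zero coordinates to
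$X$. The resulting vector is NA by Proposition \ref{prop:na}. With $\delta=\eps/20$ we have
$N^{1/2+\delta}=O(p^{2+\eps/5})=o(\Lambda/(\log p)^2)$, and the result follows.
\end{proof}

\section{Proof of Theorem \ref{thm:poin}}\label{sec:proofs}

The upper bound in Theorem \ref{thm:poin}, and also Theorem \ref{thm:conc}(a), will be deduced from the following
comparison.

\begin{theorem}\label{thm:transfer}
Let $X$ be an NA vector in $\{0,1\}^N$, let $0<\alpha\leq1/2$ and let $Y=T_\alpha X$. For increasing $g$, put
$\bar g(X)=\ep[g(Y)\mid X]$. Then
\begin{equation}\label{eq:sdpi}
\var\,\bar g(X)\leq\alpha\,\var\,g(Y)\,,
\end{equation}
and for every even convex $\varphi:\re\to\re$,
\begin{equation}\label{eq:transfer}
\ep\varphi\big(g(Y)-\ep g(Y)\big)\leq\ep\varphi\big(3\{g(Y)-\bar g(X)\}\big)\,.
\end{equation}
\end{theorem}

The condition $\alpha\leq1/2$ allows us to take two disjoint thinnings of the same vector. Let the pairs $(B_i,B_i')$ be
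independent of each other and of $X$, equal to $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $\alpha$, $\alpha$ and
$1-2\alpha$. This coupling and its spectrum were used by \citet{friedgut} to study intersecting families, and a related
operator appears in \citet{li}. We write $bx$ for the coordinatewise product of two vectors.

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
For $S\subseteq\{1,\ldots,N\}$ let $\chi_S(b)=\prod_{i\in S}\{(b_i-\alpha)/\sqrt{\alpha(1-\alpha)}\}$. These functions form an
orthonormal basis for the law of $B$. With $r=\alpha/(1-\alpha)\leq1$,
$$
\ep[\chi_S(B)\chi_{S'}(B')]=(-r)^{|S|}\,\mathbf 1(S=S')\,.
$$
Expand $g(bx)=\sum_Sg_S(x)\chi_S(b)$, so that $g_\emptyset=\bar g$. For each possible value $(b,b')$ of $(B,B')$, the variables
$g(bX)$ and $g(b'X)$ are increasing functions of disjoint sets of coordinates. Their covariance is therefore non--positive.
Averaging over $(b,b')$ gives
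$$
\sum_S(-r)^{|S|}\,\var\,g_S(X)\leq0\,.
$$
Hence
$$
\var\,\bar g(X)\leq r\sum_{S\neq\emptyset}\ep[g_S(X)^2]=r\left\{\var\,g(Y)-\var\,\bar g(X)\right\}\,,
$$
which rearranges to (\ref{eq:sdpi}).

For (\ref{eq:transfer}), let $X^\circ$ be a copy of $X$ independent of everything else, and fix $(b,b')$ again.
By negative association, for all $s,s'\in\re$,
$$
\pr\big(g(bX)>s,\;g(b'X)>s'\big)\leq\pr\big(g(bX)>s,\;g(b'X^\circ)>s'\big)\,.
$$
For convex $\phi$, the function $\phi(x-x')$ has non--positive mixed second differences. On a finite grid it is therefore
the sum of a function of $x$, a function of $x'$, and a combination of indicators $\mathbf 1(x>s,x'>s')$ with non--positive
coefficients \citep[compare][]{tchen}. It follows that
$$
\ep\phi\big(g(bX)-g(b'X^\circ)\big)\leq\ep\phi\big(g(bX)-g(b'X)\big)\,.
$$
We average over $(b,b')$, and apply Jensen's inequality given $X$ on the left, to get
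$$
\ep\phi\big(\bar g(X)-\ep g(Y)\big)\leq\ep\phi(\Xi-\Xi')\,,
$$
where $\Xi=g(BX)-\bar g(X)$ and $\Xi'=g(B'X)-\bar g(X)$ have the same law. Now take $\phi(x)=\varphi(3x/2)$. Since $\varphi$ is
even and convex, $\ep\phi(\Xi-\Xi')\leq\ep\varphi(3\Xi)$. Using convexity once more,
$$
\ep\varphi\big(g(Y)-\ep g(Y)\big)\leq\frac13\ep\varphi(3\Xi)+\frac23\ep\phi\big(\bar g(X)-\ep g(Y)\big)\leq\ep\varphi(3\Xi)\,,
$$
which is (\ref{eq:transfer}).
\end{proof}

In the two remaining proofs we write a Lipschitz function $f$ as $g_+-g_-$, where
$g_\pm(y)=\frac12(\sum_iy_i\pm f(y))$. Both $g_+$ and $g_-$ are increasing and Lipschitz.

\begin{proof}[Proof of Theorem \ref{thm:poin}]
Let $\alpha\leq1/2$, and let $g$ be increasing. By (\ref{eq:sdpi}), and the Efron--Stein inequality for the independent
variables $B_i$,
$$
(1-\alpha)\var\,g(Y)\leq\ep\,\var(g(Y)\mid X)\leq\alpha(1-\alpha)\sum_i\ep[X_i\,\Delta_ig(Y)^2]\,.
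$$
Since $\Delta_ig(Y)$ does not involve $B_i$, we have $\alpha\ep[X_i\Delta_ig(Y)^2]=\ep[Y_i\Delta_ig(Y)^2]$.
Thus $R_Y\leq1$. Lemma \ref{lem:lower}, applied to a single indicator with small mean, shows that the supremum equals $1$.

Let $\alpha>1/2$, and take $X$ and $f$ from Theorem \ref{thm:conc}(b). Then $\var\,f(Y)\geq N^{1+2\delta}/16$, so one of
$g_\pm(Y)$ has variance at least $N^{1+2\delta}/64$. For this function the sum in (\ref{eq:poin}) is at most $N$. Hence
$R_Y\geq N^{2\delta}/64$, which is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}(a)]
Put $\Xi_\pm=g_\pm(Y)-\ep[g_\pm(Y)\mid X]$. By convexity and (\ref{eq:transfer}), for $s>0$,
\begin{equation}\label{eq:cosh}
\ep\cosh\big(s\{f(Y)-\ep f(Y)\}\big)\leq\frac12\ep\cosh(6s\Xi_+)+\frac12\ep\cosh(6s\Xi_-)\,.
\end{equation}
Given $X$, reveal the $B_i$ in order. This expresses $\Xi_\pm$ as a sum of martingale differences $(B_i-\alpha)d_i$,
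where $d_i$ is predictable and $0\leq d_i\leq X_i$. Hoeffding's lemma gives $\ep e^{z\Xi_\pm}\leq e^{z^2N/8}$ for all real $z$.

For $|z|\leq1$, the conditional expectation of $e^{z(B_i-\alpha)d_i}$ is also at most
$\exp\{\alpha(e^{zd_i}-1-zd_i)\}\leq\exp(\alpha z^2X_i)$. By negative association,
$$
\ep e^{z\Xi_\pm}\leq\ep\exp\Big(\alpha z^2\sum_iX_i\Big)\leq\prod_i\left(1+2\alpha z^2\ep X_i\right)\leq e^{2\lambda z^2}\,.
$$
So (\ref{eq:cosh}) is at most $e^{9Ns^2/2}$ for all $s$, and at most $e^{72\lambda s^2}$ for $s\leq1/6$.
Since $\cosh(st)\geq e^{st}/2$, Markov's inequality with $s=t/(9N)$ and with $s=t/(144\lambda+6t)$ gives the two bounds
in the statement.
\end{proof}

\end{document}
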